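# Locating p-Centers on the Difference of Two Trees: A Five-Point Condition for Duality

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper determines the finite metrics for which the p-center problem is dual, for every choice of weights, to the problem of locating p+1 mutually obnoxious facilities. When the centers may be placed anywhere in a hyperconvex host space, these metrics are exactly the differences of two tree metrics.

To state the model, let $D=\{1,\dots,n\}$, $n\ge3$, be a set of demand points in a metric space $H$, with distances $d_{ij}$ and weights $w_i>0$. For $1\le p<n$ put

$$\rho_p=\inf_{Y\subseteq H,\ |Y|\le p}\ \max_{i\in D}\ w_i\,d(i,Y),\qquad 
\delta_{p+1}=\max_{U\subseteq D,\ |U|=p+1}\ \min_{i\ne j\in U}\lambda_{ij},$$

where $\lambda_{ij}=w_iw_jd_{ij}/(w_i+w_j)$. Two of any $p+1$ demand points share a center, so $\rho_p\ge\delta_{p+1}$.

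The space $H$ is *hyperconvex* [1] if closed balls $B(x_i,r_i)$ have a common point whenever $d(x_i,x_j)\le r_i+r_j$ for all $i,j$. Trees, the rectilinear plane and $\mathbb R^m$ with the maximum norm are examples. Every finite metric lies in such a space, through the map $i\mapsto(d_{i1},\dots,d_{in})$. A *tree metric* is the metric of a finite set of distinct points on a tree with positive arc lengths.

Chandrasekaran and Tamir [6] solved center problems on a tree by observing that the intersection graphs of neighborhoods are chordal, and hence perfect. They deduced that $\rho_p=\delta_{p+1}$ for equal weights. Shier [16] had proved the continuous analogue, and Tansel, Francis, Lowe and Chen [17] treated weights and nonlinear costs on trees. Chepoi and Estellon [7] extended the duality, with an additive error, to hyperbolic spaces. The argument of [6] uses perfection rather than chordality, which raises the question studied here: for which metrics does it still give exact equality?

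The four-point characterization of tree metrics [4] can be phrased as follows: no four points have a unique shortest traveling salesman tour. Our answer replaces four by five. For hyperconvex $H$, we prove that the following are equivalent:

- $\rho_p=\delta_{p+1}$ for all $p$ and all weights;
- every intersection graph of balls, one centered at each point of $D$, is perfect;
- no five points of $D$ have a unique shortest tour;
- $d=t-t'$ on $D$, for two tree metrics $t,t'$.

The two trees may have unrelated shapes. They can be found in $O(n^3)$ time, and the common optimal value in $O(n^3\log n)$ time. We also show that in an arbitrary metric space, duality for $p=1,2$ and all weights implies duality for every $p$.

The closest work on the structural side is algebraic. Our five-point condition is the tropical form of the pentad equation, which Cartwright and Chan [5] use in studying ranks of $5\times5$ matrices. Bernstein and Krone [3] describe the fan of sums of two ultrametrics. Koefler, Ventura and Yu [11] relate pentads to Martin's slope variety [12], and identify the tropicalization of that variety with a difference of two tree spaces. That a difference of two trees satisfies the five-point condition can also be derived in this way. We know of no earlier proof of the converse, or of the connection with perfect graphs and location.

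Section 2 treats the intersection graphs, and Section 3 contains the decomposition theorem. Section 4 combines them into the characterization. Special cases are discussed in Section 5 and running times in Section 6. The last section gives a consequence for the slope variety.

## 2. Intersection Graphs and the Five-Point Condition

An *array* $a$ on a finite set $V$ assigns a real number $a_{ij}$ to each edge $ij$ of the complete graph on $V$. Tours and paths are regarded as sets of edges, so five points have twelve tours. For $r\in\mathbb R^V$, let $G_a(r)$ be the graph on $V$ in which $ij$ is an edge when $a_{ij}\le r_i+r_j$. If $H$ is hyperconvex and $r>0$, then $G_d(r)$ is the intersection graph of the balls $B(i,r_i)$.

**Definition 2.1.** An array satisfies the *five-point condition* if on every five points at least two tours have minimum length.

Adding $b_i+b_j$ to every $a_{ij}$ changes all tours on a given set by the same amount, and so does not affect the condition.

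**Lemma 2.2.** Let $a$ be an array on five points. A tour $C$ is the unique shortest tour if and only if $G_a(r)=C$ for some $r$. If $a$ is a metric, every such $r$ is positive.

*Proof.* Suppose $G_a(r)=C$. The numbers $a_{ij}-r_i-r_j$ are nonpositive on $C$ and positive elsewhere, so $C$ is the unique shortest tour. If $a$ is a metric and $i,j,k$ are consecutive on $C$, then
$$r_i+r_k<a_{ik}\le a_{ij}+a_{jk}\le r_i+2r_j+r_k,$$
so $r_j>0$.

Conversely, let $C$ be the unique shortest tour. Suppose that the system $r_i+r_j>a_{ij}$ for $ij\in C$, and $r_i+r_j<a_{ij}$ for $ij\notin C$, has no solution. By the theorem of the alternative for strict inequalities [14], there is an array $y\neq0$, nonpositive on $C$ and nonnegative elsewhere, with $\sum_jy_{ij}=0$ for each $i$ and $a\cdot y\le0$. Adding a small positive multiple of $y$ to the incidence vector of $C$ gives a different point of
$$Q=\Big\{x:\ 0\le x_{ij}\le1,\ \sum_jx_{ij}=2\text{ for all }i\Big\},$$
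whose cost is at most that of $C$. This is impossible if all vertices of $Q$ are tours.

At a vertex of $Q$, the fractional edges have linearly independent incidence vectors, and no point meets exactly one of them. They therefore form disjoint odd cycles, on which $x=1/2$. Five points allow at most one such cycle, and exactly one would contradict $\sum x_{ij}=5$. Hence each vertex is a 2-regular graph on five points, which is a tour. ∎

A graph is *weakly chordal* if neither it nor its complement has a chordless cycle of length five or more. Hayward [9] proved that such graphs are *perfect*: in every induced subgraph, the minimum number $\theta$ of cliques covering the nodes equals the maximum number $\alpha$ of pairwise nonadjacent nodes.

**Theorem 2.3.** If $a$ satisfies the five-point condition, then $G_a(r)$ is weakly chordal for every real vector $r$.

*Proof.* Call $r$ generic if the numbers $a_{ij}-r_i-r_j$ are nonzero and distinct. Increasing the coordinates of $r$ by suitable small amounts makes it generic without changing $G_a(r)$.

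Suppose some $G_a(r)$ has a chordless cycle $1,2,\dots,k$ with $k\ge5$. Choose $k$ minimal over all $r$, and take $r$ generic. Lemma 2.2 excludes $k=5$.

If $k\ge7$, increase all coordinates of $r$ at the same rate until a chord appears. Exactly one appears first. It forms two chordless cycles whose lengths are less than $k$ and sum to $k+2\ge9$. One has length at least five, contrary to the choice of $k$.

If $k=6$, increase $r_1,r_3,r_5$ and decrease $r_2,r_4,r_6$, all at the same rate. Pairs of opposite parity are unaffected, and even pairs stay nonadjacent. Exactly one of the chords $13,35,15$ appears first. It creates a chordless cycle of length five, again a contradiction.

For generic $r$, the complement of $G_a(r)$ is $G_{-a}(-r)$. The complement of a tour on five points is a tour, so $-a$ also satisfies the five-point condition. The same argument therefore applies to the complement. ∎

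**Lemma 2.4.** The difference of two tree metrics satisfies the five-point condition.

*Proof.* Consider five points on a tree, subdivided so that they are nodes. An arc separating one point from the rest contributes a term of the form $b_i+b_j$ to the distances. An arc of length $\ell$ separating $\{k,l\}$ from the rest contributes such a term, together with $-2\ell$ on the single edge $kl$. Distinct pairs cut off by arcs of the same tree are disjoint.

Up to terms $b_i+b_j$, the difference of two tree metrics is thus an array whose negative edges form a matching $M^-$ and whose positive edges form a matching $M^+$. Any tour containing $M^-$ and avoiding $M^+$ is shortest.

Enlarge both matchings to two edges, without giving them a common edge. This is possible because a smaller matching misses three points, and the other matching has at most one edge among these three. The union is now an alternating cycle or path with four edges. After relabeling, $M^-=\{12,34\}$, and there are two cases.

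- If $M^+=\{23,41\}$, the tours $(1,2,4,3,5)$ and $(2,1,3,4,5)$ are both shortest.
- If $M^+=\{23,45\}$, the tours $(1,2,4,3,5)$ and $(2,1,4,3,5)$ are both shortest. ∎

## 3. Differences of Ultrametrics

We prove the converse of Lemma 2.4 in a rooted form. An array is an *ultrametric* if on every triangle its maximum is attained at least twice. Negative values are allowed.

**Definition 3.1.** An array satisfies the *path condition* if on every four points at least two of the twelve Hamiltonian paths have minimum length.

The condition is preserved by adding a constant. It is also preserved by negation, since the complement of a Hamiltonian path on four points is again such a path. In the next three lemmas, $a$ is an array on $V$ satisfying the path condition.

**Lemma 3.2.** There are no four distinct points $i,j,k,l$ with
$$a_{jk}<a_{ik}\le a_{ij}\qquad\text{and}\qquad \min(a_{il},a_{jl})>a_{ij}+\max(0,\ a_{kl}-a_{ik}).$$

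*Proof.* Suppose there are, and normalize $a_{ik}=0$. Only $a_{jk}$ and $a_{kl}$ can be negative. The paths avoiding both $il$ and $jl$ are $(l,k,j,i)$ and $(l,k,i,j)$, and the first is strictly shorter. Every other path has length at least
$$\min(a_{il},a_{jl})+a_{jk}+\min(0,a_{kl})>a_{ij}+a_{jk}+a_{kl}.$$
Thus $(l,k,j,i)$ is the unique shortest path, a contradiction. ∎

Call a pair of disjoint sets *regular for $a$* if, whenever $i,j$ lie in one of the sets and $k$ in the other,
$$a_{ik}\ne a_{jk}\quad\Longrightarrow\quad a_{ij}\ge\max(a_{ik},a_{jk}).$$
Regularity for $-a$ has the conclusion $a_{ij}\le\min(a_{ik},a_{jk})$ instead.

**Lemma 3.3.** If $|V|\ge2$, then $V$ has a partition into two nonempty sets which is regular for $a$ or for $-a$.

*Proof.* Add a constant so that $0$ is the least $c$ for which the edges with $a_{ij}\le c$ connect $V$. Let $N$ and $P$ be the graphs on $V$ formed by the negative and the positive edges. Neither has an induced path on four nodes, since that path would be uniquely shortest or uniquely longest.

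The graph $N$ is disconnected, by the normalization. Seinsche [15] proved that a connected graph with at least two nodes and no induced four-node path has a disconnected complement. Applied to the complement of $P$, this shows that $P$ is disconnected too. The remainder of the proof uses only these properties of $N$ and $P$, which are symmetric under negation.

We first prove the following statement.

(∗) *Suppose that $a_{xy}$ and $a_{yz}$ are both less than $\min(0,a_{xz})$, and that $l$ lies outside the $N$-component of $y$. Then $a_{lx}=0$ if and only if $a_{lz}=0$.*

The edges from $l$ to $x,y,z$ are nonnegative. Suppose $a_{lx}=0<a_{lz}$. The path $(l,x,y,z)$ has length $a_{xy}+a_{yz}$, and $(x,y,z,l)$ is longer. A path omitting $yz$ has length at least $a_{xy}+\min(0,a_{xz})$, and is also longer. The same holds for a path omitting $xy$. This contradicts the path condition, and (∗) follows by symmetry.

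Let $Z$ be the set of points $x$ such that $a_{xl}=0$ for every $l$ outside the $N$-component of $x$. Then $Z$ is a union of components of $P$. Indeed, let $x\in Z$ and $a_{xz}>0$. Then $z$ lies in the $N$-component of $x$. Since $N$ has no induced four-node path, $x$ and $z$ have a common neighbor $y$ in $N$, and (∗) gives $z\in Z$.

Suppose $Z\ne V$, and let $A$ be a component of $P$ disjoint from $Z$. All edges between $A$ and $V\setminus A$ are nonpositive. If this partition is not regular for $a$, there are $i,j$ on one side and $k$ on the other with
$$a_{jk}<a_{ik}\le0,\qquad a_{ij}<a_{ik}.$$
These three points lie in one component of $N$. Any $l$ outside that component is separated by the partition from $i$ or from $k$, and the corresponding edge is zero. By (∗), applied to $(i,j,k)$, both $a_{li}$ and $a_{lk}$ are zero. Hence $i,k\in Z$, although one of them lies in $A$. The partition is therefore regular for $a$.

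If $Z=V$, every edge of $P$ lies within a component of $N$. Apply the same argument to $-a$. Either it gives a partition regular for $-a$, or every edge of $N$ lies within a component of $P$. In the latter case $N$ and $P$ have the same components. All edges leaving a component are then zero, so that component and its complement form a regular pair. ∎

We now refine this first partition. The procedure is the partition refinement familiar from modular decomposition (see [8]), with numerical values assigned to the edges as they are cut.

**Definition 3.4.** A *partial decomposition* of $a$ is a partition of $V$ into blocks, together with numbers $u_{ij},v_{ij}$ satisfying $a_{ij}=u_{ij}-v_{ij}$ on the edges between different blocks, such that:

1. On every triangle meeting three blocks, both $u$ and $v$ are ultrametrics.
2. For every two blocks, either $v$ is constant between them and they are regular for $a$, or $u$ is constant between them and they are regular for $-a$.

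The definition is invariant under $(a,u,v)\mapsto(-a,v,u)$. It is also invariant under adding separate constants to $u$ and $v$, with $a$ changed accordingly.

**Lemma 3.5.** Suppose that a partial decomposition has a block $X$ and a point $k\notin X$ such that $a_{ik}$ is not constant for $i\in X$. Then it extends to a partial decomposition in which $X$ is split into two blocks.

*Proof.* Let $K$ be the block of $k$. By symmetry, assume that $v$ is constant between $X$ and $K$, and that this pair is regular for $a$. Let $X_1$ be the set of $i\in X$ maximizing $a_{ik}$, and let $X_2=X\setminus X_1$. After adding constants, we have for all $i\in X_1$ and $j\in X_2$
$$u_{ik}=v_{ik}=v_{jk}=0,\qquad u_{jk}=a_{jk}<0=a_{ik}\le a_{ij},$$
where the last inequality is regularity. Define
$$u_{ij}=0,\qquad v_{ij}=-a_{ij}\qquad(i\in X_1,\ j\in X_2).$$

Condition 2 is inherited by every pair of blocks other than $X_1,X_2$. Between these two, $u$ is constant. If they were not regular for $-a$, there would be $i\in X_1$, $j\in X_2$ and a third point $l\in X$ with $\min(a_{il},a_{jl})>a_{ij}$. Since $a_{kl}\le0$, this contradicts Lemma 3.2.

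For condition 1, the new triangles are $ijl$ with $i\in X_1$, $j\in X_2$ and $l\notin X$. The case $l=k$ is immediate, so let $l\ne k$, and let $L$ be the block of $l$. Write $\Gamma$ for the cycle with edges $ik,kj,jl,li$.

*The array $u$.* We claim that the maximum of $u$ on $\Gamma$ is attained at least twice. If $L\ne K$, this follows from condition 1 for the triangles $ikl$ and $jkl$, and in that case the same is true of $v$. If $L=K$, then $u=a$ on $\Gamma$. Were $e$ the unique largest edge of $\Gamma$, regularity of $X,K$ would give $a_{ij},a_{kl}\ge a_e$. The other three edges of $\Gamma$ would then form a unique shortest path. This proves the claim. Since $u_{jk}<u_{ik}=u_{ij}$, it follows that $u$ is an ultrametric on $ijl$.

*The array $v$.* If $L=K$, then $v_{il}=v_{jl}=0\ge v_{ij}$, as required. Assume $L\ne K$.

If $u_{il}\ne u_{jl}$, the larger of these equals $u_{ij}=0$. By condition 2, $v$ is constant between $X$ and $L$, and this pair is regular for $a$. Hence $a_{ij}\ge\max(a_{il},a_{jl})=-v_{il}$, which gives $v_{ij}\le v_{il}=v_{jl}$.

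There remains the case $u_{il}=u_{jl}=x$, where necessarily $x\ge0$. The triangle $jkl$ gives $u_{kl}=x$. Put $y=\max(v_{il},v_{jl})$, so that $\min(a_{il},a_{jl})=x-y$. The triangles $ikl$ and $jkl$ also show that
$$\min(v_{il},v_{jl})<0\quad\Longrightarrow\quad v_{kl}=0\ \text{ and }\ a_{kl}=x.\tag{3.1}$$
There are two ways in which $v$ could fail to be an ultrametric on $ijl$.

The first is $y<-a_{ij}$. Then (3.1) applies, and $\min(a_{il},a_{jl})>a_{ij}+a_{kl}$ with $a_{kl}\ge0$. This contradicts Lemma 3.2.

The second is $y>-a_{ij}$ with $v_{il}\ne v_{jl}$. Then $y\le0$, since otherwise $v$ has a unique maximum on $\Gamma$. So (3.1) applies again. By condition 2 the pair $X,L$ is regular for $-a$, whence $a_{ij}\le x-y$. Consequently
$$a_{ij}>-y\ge0,\qquad a_{kl}=x\ge a_{ij}+y>0,\qquad \min(a_{il},a_{jl})=x-y>0 .$$
Thus $jk$ and $ik$ are strictly smaller than the other four edges. Together with the smaller of the unequal edges $il,jl$, they form a path of length $a_{jk}+x-y$. Every other path using $il$ or $jl$ is longer. A path using neither has length at least $a_{jk}+x+a_{ij}$, and is longer too. This contradicts the path condition. ∎

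**Theorem 3.6.** An array satisfies the path condition if and only if it is the difference of two ultrametrics.

*Proof.* Let $a$ satisfy the path condition. We use induction on $|V|$, the case $|V|=1$ being trivial. Take the partition of Lemma 3.3. Across it, put $(u,v)=(a,0)$ if it is regular for $a$, and $(u,v)=(0,-a)$ otherwise. This is a partial decomposition.

Apply Lemma 3.5 as long as possible. At the end, for each block $X$ and each $k\notin X$, the value $a_{ik}$ is independent of $i\in X$. By condition 2, so are $u_{ik}$ and $v_{ik}$. By induction, $a$ is a difference of two ultrametrics inside each block. Subtract the same large constant from both, so that their values lie below all values assigned between blocks. Then $u$ and $v$ are ultrametrics on every triangle, whether it meets one, two or three blocks.

Conversely, let $a=u-v$, and add a common constant to make $u$ and $v$ positive. A positive ultrametric is the metric on the leaves of a rooted tree whose leaves all have the same depth. Attach a new point $o$ above the root of each of the two trees, at the same distance $h$ from the leaves in both. We obtain tree metrics $t,t'$ on $V\cup\{o\}$ with
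$$t_{ij}-t'_{ij}=a_{ij},\qquad t_{oi}=t'_{oi}=h\qquad(i,j\in V).\tag{3.2}$$
Under $t-t'$, a tour through $o$ has the length of the path left by deleting $o$. Lemma 2.4 now gives the path condition. ∎

## 4. The General Location Model and Its Dual

For $\lambda>0$, let $G_\lambda$ be the graph $G_d(r)$ with $r_i=\lambda/w_i$. Its edges are the pairs with $\lambda_{ij}\le\lambda$.

**Lemma 4.1.** We have $\delta_{p+1}\le\lambda$ if and only if $\alpha(G_\lambda)\le p$. Moreover, $\rho_p\le\lambda$ implies $\theta(G_\lambda)\le p$. If $H$ is hyperconvex, the converse holds and the infimum defining $\rho_p$ is attained.

*Proof.* The first statement restates the definition of $\delta_{p+1}$. For the second, take $\lambda'>\lambda$ with $G_{\lambda'}=G_\lambda$. Some $p$ centers serve $D$ at cost at most $\lambda'$, and the points served by one center form a clique. If $H$ is hyperconvex, the balls $B(i,\lambda/w_i)$ of any clique have a common point, so a cover by $p$ cliques gives $p$ centers of cost at most $\lambda$. ∎

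**Theorem 4.2.** Let $D$ be a finite set of at least three points in a hyperconvex space, and fix $o\in D$. The following are equivalent.

(a) $\rho_p=\delta_{p+1}$ for all positive weights and all $1\le p<n$.

(b) $\rho_2=\delta_3$ for all positive weights.

(c) $d$ satisfies the five-point condition on $D$.

(d) $G_d(r)$ is weakly chordal for all $r>0$.

(e) $G_d(r)$ is perfect for all $r>0$.

(f) The five-point condition holds on the five-element subsets of $D$ containing $o$.

(g) On $D$, $d$ is the difference of two tree metrics.

*Proof.* Theorem 2.3 gives (c)⇒(d), Hayward's theorem gives (d)⇒(e), and Lemma 4.1 gives (e)⇒(a). Clearly (a)⇒(b).

To prove (b)⇒(c), suppose that five points have a unique shortest tour. Give them the positive radii of Lemma 2.2, and give every other point a radius equal to the diameter of $D$. Put $w_i=1/r_i$. Then $G_1$ consists of a chordless five-cycle and of nodes adjacent to all others. Hence $\alpha(G_1)=2$ and $\theta(G_1)=3$, and Lemma 4.1 gives $\delta_3\le1<\rho_2$.

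Clearly (c)⇒(f), and (g)⇒(c) is Lemma 2.4. To prove (f)⇒(g), define
$$a_{ij}=d_{ij}-d_{oi}-d_{oj}\qquad(i,j\in D\setminus\{o\}).$$
The $d$-length of a tour $(o,i,j,k,l)$ equals the $a$-length of the path $(i,j,k,l)$ plus $2(d_{oi}+d_{oj}+d_{ok}+d_{ol})$. Thus $a$ satisfies the path condition, and Theorem 3.6 supplies tree metrics $t,t'$ as in (3.2). In the first tree, lengthen the arc at each leaf $i\ne o$ by $d_{oi}$. The difference of the two tree metrics is now $d$. ∎

**Corollary 4.3.** Let $D$ be a finite set of at least three points in an arbitrary metric space. If $\rho_1=\delta_2$ and $\rho_2=\delta_3$ for all positive weights, then $d$ is a difference of two tree metrics on $D$, and $\rho_p=\delta_{p+1}$ for all $p<n$ and all positive weights.

*Proof.* The proof of (b)⇒(c) did not use hyperconvexity, and (c)–(g) depend only on the distances within $D$. So (e) and (g) hold. Fix the weights and put $\lambda=\delta_{p+1}$. Then $G_\lambda$ is covered by at most $p$ cliques.

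Given one of these cliques, keep its weights and make all other weights so small that every $\lambda_{ij}$ is at most $\lambda$. For the new weights, $\rho_1=\delta_2\le\lambda$. Hence, for any $\varepsilon>0$, one center serves the clique at cost at most $\lambda+\varepsilon$. Doing this for each clique gives $\rho_p\le\lambda$ for the original weights. ∎

## 5. Special Cases

In this section the host space is hyperconvex.

**I. Trees with arcs of either sign.** Suppose that a metric is given by sums along the paths of a tree whose arc lengths $\ell$ may be negative. Writing $\ell=(\ell+c)-c$ with $c$ large shows that (g) holds.

This case contains the metric of every connected distance-hereditary graph. Such a graph is built from one edge by repeatedly adding a pendant neighbor or a twin $x'$ of an existing node $x$ [2]. In each step $d(x',y)=d(x,y)+\epsilon$ for all old $y\ne x$, with a fixed $\epsilon\in\{0,1\}$. At the former position of $x$ in the tree, attach an arc of length $s=(\epsilon-d(x,x'))/2$. From its far end, hang $x$ and $x'$ by arcs of lengths $-s$ and $\epsilon-s$. This represents the enlarged metric.

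**II. Two unrelated trees.** For any tree metrics $t,t'$ on $D$ and any large $c$, the array $d_{ij}=c+t_{ij}-t'_{ij}$ is a metric. It satisfies (g), since pendant arcs of length $c/2$ absorb the constant. With two paths we obtain
$$d_{ij}=c+|x_i-x_j|-|y_i-y_j|.$$
For generic coordinates and radii $c/2$, two nodes are adjacent exactly when $x+y$ and $x-y$ order them oppositely. Every permutation graph therefore occurs as a graph $G_d(r)$. In particular these graphs need not be chordal, as they are in [6].

**III. Sums of two trees.** The rectilinear metric is the sum of two line metrics, and here duality can fail. The points $(0,0),(1,0),(2,0),(2,2),(0,2)$ have the boundary of the square as their only tour of length 8, and no shorter tour. Hence $\rho_2>\delta_3$ for some weights. The rectilinear p-center problem, with $p$ part of the input, is in fact NP-hard [13].

**IV. Equal weights.** If duality is required only for equal weights, no test on subsets of bounded size can replace (c). Take a cycle with $2m+1\ge5$ nodes, with distance 1 between neighbors and 2 otherwise. With unit weights, $\rho_m=1$ and $\delta_{m+1}=1/2$. On every proper subset, each $G_\lambda$ is complete or a disjoint union of paths, so duality holds there.

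## 6. Complexity and Computation

We count arithmetic operations and comparisons, with the distance matrix as input.

**Theorem 6.1.** In $O(n^3)$ time one can decide whether a metric on $n$ points is a difference of two tree metrics, and construct the trees if it is. For such a metric in a hyperconvex host, and any given weights and $p<n$, one can find in $O(n^3\log n)$ time the value $\rho_p=\delta_{p+1}$, an optimal assignment of the demand points to at most $p$ centers, and an optimal set of $p+1$ obnoxious facilities.

*Proof.* Form the array $a$ in the proof of Theorem 4.2, and run the construction of Theorem 3.6. Each use of Lemma 3.3 or 3.5 splits a set, so there are at most $n-1$ uses, including those in recursive calls.

Lemma 3.3 requires a minimum spanning tree to find the normalizing constant, followed by the components of $N$ and $P$ and the set $Z$ for each sign. Lemma 3.5 requires one scan of the array to find $k$ and $X$. Each use therefore takes $O(n^2)$ time, as does each shift of the values inside a block.

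At the end, check on all triangles that $u$ and $v$ are ultrametrics. If a step cannot be carried out or the check fails, the path condition is false and the metric is rejected. Otherwise $u$ and $v$ yield the two trees.

For the location problem, sort the numbers $\lambda_{ij}$. As in [6], use binary search to find the least one, $\lambda^*$, with $\theta(G_{\lambda^*})\le p$. Each graph encountered is weakly chordal. A minimum clique cover and a maximum independent set of such a graph can be computed in $O(n^3)$ time [10].

The clique cover at $\lambda^*$ gives the assignment. For $\lambda$ just below $\lambda^*$, perfection gives $p+1$ pairwise nonadjacent nodes. These satisfy $\lambda_{ij}\ge\lambda^*$ and form an optimal set of obnoxious facilities. ∎

The position of each center depends on the host. In $\mathbb R^m$ with the maximum norm, a clique $K$ of points $x_i$ is served by the point whose $h$-th coordinate is $\max_{i\in K}(x_{ih}-\lambda^*/w_i)$.

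## 7. The Slopes of n Points

Martin [12] studied the variety formed by the slopes $m_{ij}=(y_i-y_j)/(x_i-x_j)$ of $n$ points in a plane. He showed that its ideal is generated by polynomials attached to wheels of all sizes. The polynomial of the smallest wheel, $K_4$, is a cubic whose monomials are the twelve Hamiltonian paths, with coefficients $\pm1$. The path condition says exactly that an array lies on the tropical hypersurfaces of all these cubics.

Let $F$ be the field of Hahn series in $\tau$ with complex coefficients and real exponents, and let $\operatorname{val}$ denote the least exponent.

**Theorem 7.1.** A real array $a$ satisfies the path condition if and only if $a_{ij}=\operatorname{val}m_{ij}$ for some points $(x_i,y_i)\in F^2$ with distinct $x_i$ and distinct $y_i$.

*Proof.* For distinct $x_i$, the array $u_{ij}=-\operatorname{val}(x_i-x_j)$ is an ultrametric. Every ultrametric arises in this way. Indeed, if $h$ is its largest value, realize each class of the equivalence relation "$i=j$ or $u_{ij}<h$" by induction, using only exponents greater than $-h$. Then add a different multiple of $\tau^{-h}$ to each class.

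With $v_{ij}=-\operatorname{val}(y_i-y_j)$, we have $\operatorname{val}m_{ij}=u_{ij}-v_{ij}$. The statement now follows from Theorem 3.6. ∎

The description of the tropical slope variety by differences of ultrametrics, used in this proof, appears in [11, Corollary 4.20]. Theorem 3.6 adds that, for every $n$, the tropical hypersurfaces of the $K_4$ cubics alone cut it out.
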